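# Ghost Eigenvectors and the Worst-Case Error Floor of the Distributed Sanger's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Sanger's Algorithm (DSA) of Gang and Bajwa estimates $K$ principal components over a network, with no consensus loop and no explicit orthogonalization. With step size $\alpha$, its error floor is $O(\alpha)$. This paper determines how far that guarantee can be sharpened when consecutive eigenvalues are separated by a fixed ratio. Let $\lambda_1=1$ and $\kappa=1/\lambda_K$. On every fixed network with at least two nodes, and for every $K\ge4$, the worst-case angular error floor is shown to have order
$$\min\{1,\ \alpha\sqrt\kappa+\alpha^2\kappa^2\}.$$
Furthermore, for every $K\ge3$ we construct instances with a threshold at $\alpha\asymp\kappa^{-(K-2)/(K-1)}$. Above it, from almost every initial state, the last estimate becomes orthogonal to its target and falls into the span of the earlier eigenvectors, where it can move forever. Finally, adding the identity to each local covariance matrix is shown to give an attracting fixed point with error $O(\alpha)$ uniformly in $\kappa$.

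## I. Introduction

Principal Component Analysis (PCA) compresses data and decorrelates the resulting features. The second task needs the individual eigenvectors of the covariance matrix, including those with small eigenvalues. When the samples are spread over a network, these eigenvectors must be found through exchanges between neighbors.

DSA [1] does this very economically. In each round a node averages its estimate with those of its neighbors and takes one step of Sanger's rule [2] on its own data. It stores and sends nothing but the estimate. The price is an error floor, bounded in [1] by $O(\alpha)$ under the condition $\alpha\le\min_iw_{ii}/(3\lambda_1(2K-1))$.

That condition involves only the largest eigenvalue. One may therefore hope that DSA is accurate whenever the ratios $\lambda_{k+1}/\lambda_k$ are bounded away from one, as centralized orthogonal iteration is. We show that this is false, determine the order of the loss, and trace it to the implicit orthogonalization in Sanger's rule.

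### A. Relation to Prior Work

The analysis in [1] proceeds by induction over the eigenvectors. Following its constants costs a factor of order at least $\lambda_1/\lambda_k$ at step $k$, so the resulting bound can be as large as $\alpha\kappa^{K-1}$. Later methods avoid the floor by tracking an extra variable or by using inner consensus loops [3]–[5]. They do not determine the floor of DSA.

The bias of decentralized gradient descent was bounded in [6], and its first-order expansion for strongly convex problems is given in [7]. We use the same standard split into average and disagreement. First order does not suffice here, since both the term $\alpha^2\kappa^2$ and the loss of an eigenvector are higher-order effects. The small-step error of centralized streaming Hebbian rules is studied in [8]. Upper bounds on error propagation in deflation appear in [9], [10].

Several of our tools are classical. The word *ghost* comes from the spurious copies produced by the Lanczos method in finite precision [11]. The fractional exponent arises as in the perturbation theory of Jordan blocks [12]. Our null-set argument is a variant of saddle avoidance [13], and our weighted norms follow relative perturbation theory [14]. The shift in Section VI amounts to the orthonormalizing feedback of the bigradient rule [15]. What is new there is its effect on the distributed error.

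### B. Our Contributions

This paper provides (1) an upper bound on the floor of DSA, valid from almost every initial state, (2) a matching lower bound, (3) instances on which DSA loses an eigenvector entirely above a sharp threshold, and (4) a proof that a shift removes the dependence on $\kappa$ at an attracting fixed point.

We know of no earlier lower bound for DSA. Our examples work on every network, with arbitrarily small step sizes, and with each local covariance within a factor of two of the global one. They are consistent with an $O(\alpha)$ bound for a fixed instance as $\alpha\to0$. They show that its constant cannot be uniform, and that the step-size condition of [1] does not ensure a useful output. No result of [1] is used in the proofs.

### C. Notation and Organization

A symbol without a node index denotes a family $a=(a_1,\dots,a_M)$. Products are taken node by node, except that $(Wa)_i=\sum_jw_{ij}a_j$, and likewise for $L=I-W$ and its pseudoinverse $L^\dagger$. We write $\bar a=\langle a\rangle$ for the node average, $\tilde a=a-\bar a$, and $|a|=\langle\|a\|^2\rangle^{1/2}$. The $l$th coordinate of $u$ is $u(l)$, and a superscript $+$ marks the next iterate. The operators $\mathcal U$ and $\mathcal L$ keep the upper triangular and strictly lower triangular parts of a matrix.

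**All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $W$, $K$ and the ratio $\rho$ defined below.** The letter $c$ denotes a positive constant that may change between lines.

Sections II and III set up the problem. Section IV proves the upper bound, Section V the lower bounds, and Section VI the result on the shift. Section VII concludes. Supporting lemmas are stated and proved in the appendices.

## II. Problem Formulation

Fix $M\ge2$ nodes and a symmetric doubly stochastic matrix $W$ with $\beta=\|W-\frac1M\mathbf 1\mathbf 1^T\|<1$. Fix $K$ and $\rho\in(0,1)$. An *instance* consists of nonzero positive semidefinite matrices $C_i\in\mathbb R^{d\times d}$, $d>K$, whose average is positive definite with ordered eigenvalues satisfying
$$\lambda_1=1,\qquad \lambda_{k+1}\le\rho\lambda_k\quad(k\le K).$$
Put $\kappa=1/\lambda_K$. We work in the eigenbasis, so $\bar C=\Lambda=\operatorname{diag}(\lambda_l)$ and the targets are $e_1,\dots,e_K$. Node $i$ holds $X_i=[x_{i,1},\dots,x_{i,K}]$, and DSA is
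$$X^+=WX+\alpha\big(CX-X\,\mathcal U(X^TCX)\big).\tag{1}$$

An initial state is *admissible* if all $\|x_{i,k}\|\le2$. "Almost every" refers to Lebesgue measure on admissible states. It covers any orthonormal start after an arbitrarily small random perturbation with a density.

The *error floor* of a trajectory is $\limsup_t\max_{i,k}\sin\angle(x_{i,k}^{(t)},e_k)$. Let $\mathcal E(\alpha,\kappa)$ be its essential supremum over admissible states, maximized over instances with $1/\lambda_K\le\kappa$. We also consider the correlation between two learned features,
$$\operatorname{corr}(x,x')=\frac{|x^T\Lambda x'|}{\sqrt{(x^T\Lambda x)(x'^T\Lambda x')}}.$$

## III. DSA as a Deflation Method

Put $S_i=\Lambda^{-1/2}C_i\Lambda^{-1/2}$, so that $\bar S=I$ and $0\preceq S_i\preceq MI$. In the variables $y_k=\Lambda^{1/2}x_k$, the update (1) becomes
$$y_k^+=Wy_k+\alpha R_kSy_k,\qquad R_k=\Lambda-\sum_{p\le k}y_py_p^T.\tag{2}$$
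Thus each node deflates the global matrix $\Lambda$, and its own data enter only through the bounded factor $S_i$. Column $k$ does not depend on later columns. Changing its sign at all nodes commutes with the update.

Exact deflation would leave the matrix $\Lambda_k$ obtained by zeroing the first $k$ entries of $\Lambda$. We will see that DSA leaves $\Lambda_k+O(\alpha)$. The relevant small parameter for column $k$ is therefore
$$\theta_k=\alpha/\lambda_k.$$

## IV. Convergence Analysis of DSA

**Theorem 1.** *There is $c_0>0$ such that, on every instance with $\alpha\kappa\le c_0$, DSA has a fixed point $X^*$ with the following properties.*

*(a) From almost every admissible state, DSA converges linearly to $X^*$ up to column signs. Every other admissible trajectory has a column $k$ that eventually stays at distance at least $1/2$ from $\pm e_k$.*

*(b) The Jacobian at $X^*$ has spectral radius $1-\Theta(\alpha/\kappa)$.*

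*(c) At every node, $\|x^*_{i,k}-e_k\|=O(\alpha\sqrt\kappa+\alpha^2\kappa^2)$, and distinct columns have correlation $O(\alpha\kappa)$.*

*Proof.* Lemma 1, applied to the columns in turn, gives $y_k=O(1)$ at all times. We show by induction that, for almost every admissible state, $y_k/\sqrt{\lambda_k}$ converges up to sign to a family $u_k$ that does not depend on the initial state and satisfies
$$u_k=e_k+O(\theta_k),\qquad\tilde u_k=O(\alpha\lambda_k).\tag{3}$$

Assume that the earlier columns converge in this way. Then eventually $R_{k-1}=\Lambda_{k-1}+O(\alpha)=O(\lambda_k)$. By Lemma 1, $u=y_k/\sqrt{\lambda_k}$ is eventually $O(1)$. Put $\theta=\theta_k$, $h=\alpha\lambda_k\le\theta$ and $D=\Lambda_{k-1}/\lambda_k$. Then
$$u^+=Wu+h\big(B-(u^TSu)I\big)u,\qquad B=R_{k-1}S/\lambda_k=O(1),\qquad\bar B=D+O(\theta).\tag{4}$$
Apply Lemma 2 with $P=e_ke_k^T$, $J=D-\langle u^TSu\rangle I$, $\gamma=1-\rho$ and $\eta=O(\theta)$. Unless $u\to0$, eventually $\tilde u=O(h)$ and
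$$\bar u^+=\bar u+h(D-\|\bar u\|^2I)\bar u+O(h\theta)\|\bar u\|.\tag{5}$$
The lemma calls a trajectory *captured* if $\bar u$ eventually lies within angle $O(\theta)$ of the range of $P$.

**Case I: the trajectory is not captured.** Either $u\to0$, or eventually $\bar u(k)=O(\theta)\|\bar u\|$, in which case $\bar u^TD\bar u\le(\rho+O(\theta))\|\bar u\|^2$. Using (5) in the second case, we eventually have in both cases
$$\|\bar u\|^2\le\rho+O(\theta),\qquad|\bar u(k)|+|\tilde u|=O(\theta).\tag{6}$$
Since $x_k(k)=u(k)$, the column stays at distance at least $1/2$ from $\pm e_k$.

Let $\mathcal Z$ be the closed set of states from which the bounds in (4) and (6) hold forever. Suppose two states of $\mathcal Z$ differ only by a common nonzero multiple of $e_k$ in column $k$. The difference of their trajectories obeys $\xi^+=W\xi+hA\xi$, where
$$A=B-\int_0^1\big((u^TSu)I+2uu^TS\big)$$
and the integral is along the segment between the trajectories. The bounds (6) are convex, so they hold on this segment. With $v=(I-P)\bar u$, we get
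$$\bar A=D-\int_0^1\big(\|\bar u\|^2I+2vv^T\big)+O(\theta).$$
By the last assertion of Lemma 2, $\xi$ is captured. Hence $|\bar\xi(k)|$ eventually grows by a factor of at least $1+h(1-\rho-O(\theta))$ per step. This contradicts (6). Lemma 3 now shows that Case I occurs only on a null set.

**Case II: the trajectory is captured.** Now (5) gives
$$\bar u^+(k)=\big(1+h[1-\bar u(k)^2+O(\theta)]\big)\bar u(k),\qquad\bar u(k)\ne0.$$
After a sign change, eventually $u=e_k+O(\theta)$.

Let $\Phi$ be the map (4) with $B$ replaced by its limit. On the ball $|u-e_k|\le r_0$, its Jacobian is $W+hA$ with $A=O(1)$ and
$$\bar A=D-I-2e_ke_k^T+O(r_0+\theta).$$
For a small constant $r_0$, Lemma 4 with $\Sigma=I$ shows that $\Phi$ is $(1-ch)$-Lipschitz on this ball. The set $\Omega$ of limit points of the trajectory is a nonempty compact subset of the ball, and $\Phi(\Omega)=\Omega$. So $\Omega$ is a single point, the only fixed point of $\Phi$ in the ball. This proves (3).

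The Jacobian of (1) at $X^*$ is block triangular. In the variables $u_k$, its $k$th diagonal block has norm at most $1-c\alpha\lambda_k$. The last block is $W\otimes I+O(\alpha\lambda_K)$. Since $W$ is symmetric, the Bauer–Fike bound and continuity of eigenvalues give it an eigenvalue within $O(\alpha\lambda_K)$ of $1$. This proves (b) and completes (a).

Finally, $x_k^*=\sqrt{\lambda_k}\,\Lambda^{-1/2}u_k$. By Lemma 5, its coordinates $l>k$ have joint norm $O(\alpha)$. The error in a coordinate $l\le k$ is
$$\sqrt{\lambda_k/\lambda_l}\;O(\lambda_l\theta_k+\theta_k^2)=O(\alpha/\sqrt{\lambda_k}+\theta_k^2).$$
Also $\operatorname{corr}(x_p^*,x_k^*)=|\cos\angle(u_p,u_k)|=O(\theta_K)$ by (3). This proves (c). ∎

## V. Lower Bounds for DSA

Both constructions use a fixed nonzero vector $\phi\in\mathbb R^M$ with $\bar\phi=0$ and sufficiently small entries. Put
$$\psi=L^\dagger\phi,\qquad\sigma=\langle\phi\psi\rangle>0.$$
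In both, smallness of $\phi$ ensures $\frac12\Lambda\preceq C_i\preceq\frac32\Lambda$.

### A. The Error Floor

**Theorem 2.** *Let $d>K\ge4$. There are constants $c_1,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$, some instance with $\lambda_K=1/\kappa$ satisfies*
$$\sin\angle(x^*_{i,K},e_K)=\Theta(\alpha\sqrt\kappa+\alpha^2\kappa^2),\qquad\operatorname{corr}(x^*_{i,2},x^*_{i,K})=\Theta(\alpha\kappa)$$
*at every node and for every $\alpha\le c_1/\kappa$. Consequently, for all $\alpha$ below a constant and all $\kappa\ge\kappa_0$,*
$$\mathcal E(\alpha,\kappa)=\Theta\big(\min\{1,\ \alpha\sqrt\kappa+\alpha^2\kappa^2\}\big).\tag{7}$$

*Proof.* Take $\lambda_k=\rho^{k-1}$ for $k\le K-2$ and $\lambda_k=\rho^{k-K}/\kappa$ for $k\ge K-1$. Define
$$f=e_2+e_{K-1}+e_K,\qquad E=e_1f^T+fe_1^T,\qquad S_i=I+\phi_iE.$$
Theorem 1 supplies the upper bounds. Write $\theta=\alpha\kappa$.

At the fixed point, (2) and (3) give
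$$\tilde u_p=\alpha L^\dagger(R_pSu_p)=\alpha\psi\Lambda_pEe_p+O(\alpha^2).$$
The vector $\Lambda_pEe_p$ equals $\Lambda f$ for $p=1$ and vanishes otherwise. Hence $\tilde R_k=-\alpha\psi(\Lambda fe_1^T+e_1f^T\Lambda)+O(\alpha^2)$, and
$$\langle\tilde R_kS\rangle=-\alpha\sigma\big(\Lambda ff^T+(f^T\Lambda f)e_1e_1^T\big)+O(\alpha^2).$$
Insert this in identity (14) of Lemma 5. For $k\in\{K-1,K\}$ and $m\le K-2$, we obtain
$$\bar u_k(m)=-\theta_k\big(\sigma\rho\,\delta_{m2}+O(\theta+1/\kappa)\big).\tag{8}$$

Thus the last two columns share an error along $e_2$. This makes the last column deflate along the preceding one. To quantify the effect, set $l=K-1$. Since $\theta_l=\rho\theta$, equation (8) and Lemma 5(a) give
$$\bar u_l^T\bar u_K=\rho\theta^2\big(\sigma^2\rho^2+O(\theta+1/\kappa)\big)+\bar u_l(l)\bar u_K(l)+O(\alpha).$$
Identity (13), divided by $\lambda_l$, reads
$$\bar u_l(l)\,\bar u_l^T\bar u_K+\rho\|\bar u_K\|^2\bar u_K(l)-\bar u_K(l)=O(\alpha).$$
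Both $\bar u_l(l)$ and $\|\bar u_K\|^2$ equal $1+O(\theta)$. Therefore
$$\bar u_K(K-1)=-\theta^2\big(\sigma^2\rho^2+O(\theta+1/\kappa)\big)+O(\alpha).$$

By Lemma 5(b), these coordinates vary by only $O(\alpha^2)$ across nodes. For small $c_1$ and large $\kappa_0$, we get
$$|x_{i,K}^*(2)|\ge c\alpha\sqrt\kappa,\qquad|x^*_{i,K}(K-1)|\ge c\alpha^2\kappa^2-O(\alpha).$$
Since $\|x^*_{i,K}\|=O(1)$, the angle bound follows. The correlation bound follows from $u_2=e_2+O(\alpha)$ and (8).

This proves (7) when $\alpha\kappa\le c_1$. Otherwise, use the instance with $\kappa'=c_1/\alpha\le\kappa$, whose floor is bounded below by a constant. ∎

By the second sentence of Theorem 1(a), the lower bound on the distance to $\pm e_k$ holds for *every* admissible state. In particular, it holds for the common orthonormal start used in [1].

### B. Ghost Eigenvectors

**Theorem 3.** *Let $d>K\ge3$. There are constants $\alpha_0,c_2,c_3>0$ and, for every $\kappa\ge\rho^{1-K}$, an instance with $\lambda_K=1/\kappa$ such that the following hold for $\alpha\le\alpha_0$.*

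*(a) If $\kappa\,\alpha^{(K-1)/(K-2)}\le c_2$, then DSA has an attracting fixed point with $x_{i,K}=e_K$ at every node.*

*(b) If $\kappa\,\alpha^{(K-1)/(K-2)}\ge c_3$, then from almost every admissible state and at every node, the angle between $x_{i,K}^{(t)}$ and $\operatorname{span}(e_1,\dots,e_{K-1})$ tends to zero. The column does not vanish:*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\big\langle (x_K^{(t)})^TCx_K^{(t)}\big\rangle\ge c\,\alpha^{(K-1)/(K-2)}.$$

*(c) If, in the setting of (b), $K\ge5$ is not divisible by $4$, then the line spanned by $x_{i,K}^{(t)}$ converges at no node.*

*Proof.* **The instance.** Put $n=K-2$ and $r=K-1$. Let
$$\Lambda'=\operatorname{diag}(1,\rho,\dots,\rho^{r-1}),\qquad\Lambda''=\kappa^{-1}\operatorname{diag}(1,\rho,\dots,\rho^{d-K}),$$
$$C_i=\begin{pmatrix}\Lambda'+\phi_iE&0\\0&\Lambda''\end{pmatrix},\qquad E=\begin{pmatrix}F&\mathbf 1\\\mathbf 1^T&0\end{pmatrix},\qquad F\in\mathbb R^{n\times n}.$$
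If $n=1$ or $n\equiv2\pmod4$, set $F=0$ and $\chi=1$. Otherwise set $\chi=-1$, and let $F$ be symmetric with $F_{12}=F_{13}=-F_{23}=2$ and no other nonzero entries in its upper triangle.

The first $r$ eigenvalues do not depend on $\kappa$. By Theorem 1, the first $r$ columns converge from almost every admissible state, and their limit is unique up to signs. Reflecting the coordinates $l>r$ commutes with (1), so the limit vanishes in those coordinates. Let $X_i=I+O(\alpha)$ now denote its upper $r\times r$ block, and put
$$B_i=(I-X_iX_i^T)(\Lambda'+\phi_iE)=O(\alpha).$$
The last column obeys
$$x^+=Wx+\alpha\big(B^{(t)}-(x^TCx)I\big)x,\qquad B_i^{(t)}\to\operatorname{diag}(B_i,\Lambda'').\tag{9}$$

Exact deflation would give $B=0$. Here $\bar B$ is nilpotent to first order in $\alpha$, but one second-order entry closes a cycle of length $n$. More precisely, let $\tau=\alpha^{1/n}$ and define $J$ by
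$$Je_p=e_{p+1}\ \ (p<n),\qquad Je_n=\chi e_1,\qquad Je_p=0\ \ (p>n).$$
Let $P_0$ project onto the coordinates $p>n$. We use these two symbols on both $\mathbb R^r$ and $\mathbb R^d$. Lemma 6 provides $g=\Theta(\alpha\tau)=\Theta(\alpha^{(K-1)/(K-2)})$ and a matrix $D$ with
$$(\bar XD)^{-1}\bar B(\bar XD)=g(J+O(\tau)),\quad\|D\|=O(1),\quad\|D^{-1}\|=O(\tau^{1-n}),\quad\|Dv\|\ge c\|P_0v\|.\tag{10}$$

**Part (a).** The choice $x=e_K$ completes a fixed point. The last diagonal block of the Jacobian splits into two parts. The part on the coordinates $l>r$ is $W+\alpha\kappa^{-1}\operatorname{diag}(-2,\rho-1,\rho^2-1,\dots)$, which is stable. The other part is $W+\alpha(B-\kappa^{-1}I)$.

Suppose $(W+\alpha B)x=(1+\alpha z)x$ with $x\ne0$ and $|1+\alpha z|\ge(1+\beta)/2$. Then $|\tilde x|=O(\alpha^2)\|\bar x\|$, so $z\bar x=\bar B\bar x+O(\alpha^3)\|\bar x\|$. By (10), $|z|=O(g+\alpha^3\tau^{1-n})=O(g)$. Thus $|1+\alpha(z-\kappa^{-1})|<1$ when $\kappa g$ is small. The remaining eigenvalues of $W+\alpha(B-\kappa^{-1}I)$ have modulus at most $(1+\beta)/2+\alpha<1$.

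**Part (b).** Put $\eta=\tau+1/(\kappa g)$, which is as small as we wish. Substitute $x=\sqrt g\,T\xi$ with $T=\operatorname{diag}(\bar XD,\Lambda''^{-1/2})$. With $h=\alpha g$, equation (9) becomes
$$\xi^+=W\xi+h\big(\hat B-(\xi^TH\xi)I\big)\xi,\qquad\hat B=T^{-1}B^{(t)}T/g,\qquad H_i=T^TC_iT.$$
By (10), $H_i=O(1)$ and $H_i\succeq cP_0$. Moreover, eventually
$$\hat B=O(1/\alpha),\qquad\langle\hat B\rangle=J+O(\eta).\tag{11}$$
Eventually $R_r=O(\alpha)$ as well, so Lemma 1 gives $\xi^TH\xi=O(\alpha/g)=O(1/\alpha)$. We may therefore take $b=O(1/\alpha)$ in Lemma 2, and then $hb^2=O(\tau)$.

The matrix $J$ is normal, and its nonzero eigenvalues are the $n$th roots of $\chi$. By the choice of $\chi$, none is purely imaginary and at least one has positive real part. Let $P$ and $P_-$ be the orthogonal spectral projectors for positive and negative real parts. Let $\gamma>0$ be the smallest absolute real part of these roots. Lemma 2 applies to $J-aI$, where
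$$a=\langle\xi^TH\xi\rangle\ge c\|P_0\bar\xi\|^2.$$

Suppose the trajectory is not captured and does not tend to zero. Then eventually $\|P\bar\xi\|=O(\eta)\|\bar\xi\|$, so
$$\|\bar\xi^+\|^2\le\|\bar\xi\|^2+2h\big(O(\eta)\|\bar\xi\|^2-\gamma\|P_-\bar\xi\|^2-c\|P_0\bar\xi\|^2\|\bar\xi\|^2\big).$$
One of $\|P_-\bar\xi\|^2$ and $\|P_0\bar\xi\|^2$ is at least $\|\bar\xi\|^2/3$. The right side is thus at most $(1+h[O(\eta)-c\min\{1,\|\bar\xi\|^2\}])\|\bar\xi\|^2$. Hence every uncaptured trajectory eventually has $|\xi|^2=O(\eta)$.

Let $\mathcal Z$ be the closed set of states from which this bound and (11) hold forever. Suppose two of them differ only in $\xi$, by a common nonzero vector in the range of $P$. Their difference obeys a linear recursion with $A=O(1/\alpha)$ and $\bar A=J+O(\eta)$. By Lemma 2 it is captured and grows geometrically, a contradiction. By Lemma 3, almost every trajectory is captured.

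On a captured trajectory, $p=\|P\bar\xi\|>0$ eventually satisfies
$$\xi_i=P\bar\xi+O(\eta p),\qquad p^+\ge\big(1+h[\gamma-a-O(\eta)]\big)p.\tag{12}$$
Since $p$ is bounded, taking logarithms shows that the lower time average of $a$ is at least $\gamma/2$. As $\langle x^TCx\rangle=ga$, this is the stated variance bound.

Let $w$ collect the coordinates $l>r$ of $\xi$. The limit in (9) is block diagonal, so as $t\to\infty$,
$$\|\bar w^+\|\le(1-ha+O(h\eta))\|\bar w\|+hb|\tilde w|+o(p),$$
$$|\tilde w^+|\le(\beta+hb)|\tilde w|+hb\|\bar w\|+o(p).$$
Hence $N=\|\bar w\|+\frac{2hb}{1-\beta}|\tilde w|$ satisfies $N^+\le(1-ha+O(h\eta))N+o(p)$. Comparison with (12) gives $N/p\to0$. Since $T$ is fixed, invertible and block diagonal, (b) follows.

**Part (c).** Here $\chi=-1$, so $J$ has no real eigenvector in the range of $P$. Thus $V(v)=Jv-(v^TJv)v$ has norm at least $c$ on unit vectors of that range. By Lemma 2, $v=\bar\xi/\|\bar\xi\|$ obeys
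$$v^+=v+h\big(V(v)+O(\eta)\big).$$
If the line at some node converged, (12) would eventually keep $v$ within $O(\eta)$ of one unit vector $v_0$ in the range of $P$. Then $V(v_0)^Tv$ would increase by at least $ch$ at every step, which is impossible. ∎

## VI. Analysis of a Shifted DSA

Replacing each $C_i$ by $C_i+I$ (that is, by $C_i+\lambda_1I$ before normalization) changes neither the eigenvectors nor the storage and communication costs. It adds the term $-\alpha X\,\mathcal U(X^TX-I)$ to (1), whose strength does not decay with $\lambda_k$.

**Theorem 4.** *For every instance and every $\alpha$ below a constant, the shifted DSA has a fixed point at which $\|x_{i,k}-e_k\|=O(\alpha)$ and distinct columns have correlation $O(\alpha)$. Its Jacobian there has spectral radius at most $1-c\alpha/\kappa$.*

*Proof.* Let $s_l=\sqrt{\lambda_l}$ and $\omega_{lk}=\min\{s_l/s_k,s_k/s_l\}$. Define
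$$\|A\|_\omega=\|(A_{lk}/\omega_{lk})\|_F,\qquad\|A\|_s=\|(A_{lk}/(s_ls_k))\|_F.$$
Let $Q=[e_1,\dots,e_K]$ and $U=\mathcal U(X^T(C+I)X)-I$. Lemma 7 gives a fixed point with
$$\|X-Q\|_\omega=O(\alpha),\quad\|\tilde X\|_s=O(\alpha),\quad U_{kk}=O(\lambda_k),\quad\bar U_{kk}=\lambda_k(1+O(\alpha)).$$
Thus both $x_k$ and $\Lambda^{1/2}x_k/s_k$ equal $e_k+O(\alpha)$, which proves the error bounds.

For stability, fix $k$ and restrict $X$ and $Q$ to their first $k$ columns. The $k$th diagonal block of the Jacobian is $W+\alpha A$, where
$$A=C-U_{kk}I-X\operatorname{diag}(1,\dots,1,2)X^T(C+I).$$
Let $\Pi$ and $\Pi_0$ be the orthogonal projectors onto the spans of $\bar X$ and $Q$. Put $\Sigma=\Pi+s_k(I-\Pi)$.

The span of $\bar X$ is that of $\binom IF$, where $F$ is the lower block of $\bar X$ times the inverse of its upper $k\times k$ block. By submultiplicativity (18), $\|F\|_\omega=O(\alpha)$. So $F=O(\alpha)$ and $F\operatorname{diag}(s_1,\dots,s_k)=O(\alpha s_k)$. Since $I-\Pi$ projects onto the span of $\binom{-F^T}{I}$, we get
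$$\Lambda^{1/2}(I-\Pi)=\Lambda^{1/2}(I-\Pi_0)+O(\alpha s_k).$$
Consequently,
$$\Psi:=\Lambda^{1/2}\Sigma^{-1}=\operatorname{diag}(s_1,\dots,s_k,s_{k+1}/s_k,\dots,s_d/s_k)+O(\alpha).$$

The terms of $A'=\Sigma^{-1}A\Sigma^{-1}$ are determined by
$$\Sigma^{-1}C\Sigma^{-1}=\Psi^TS\Psi,\qquad\lambda_k\Sigma^{-2}=\lambda_k\Pi+I-\Pi,$$
$$\Sigma^{-1}X=\bar X+\Psi^T\Lambda^{-1/2}\tilde X=Q+O(\alpha),\qquad C\Sigma^{-1}=\Lambda^{1/2}S\Psi.$$
Hence $A'=O(1)$. Up to $O(\alpha)$, its average is diagonal, with entries $-(1+\lambda_k)$ for $l<k$, $-2(1+\lambda_k)$ for $l=k$, and $\lambda_l/\lambda_k-1$ for $l>k$. Lemma 4 gives $\|W+\alpha A\|\le1-c\alpha\lambda_k$. ∎

These results translate into communication costs. Count the rounds asymptotically needed to halve the distance to the fixed point. Among the step sizes covered by (7), a worst-case floor below a small $\epsilon$ requires $\alpha=O(\min\{\epsilon/\sqrt\kappa,\sqrt\epsilon/\kappa\})$, and this order suffices. By Theorem 1(b), the best such step size costs
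$$\Theta\big(\kappa^{3/2}/\epsilon+\kappa^2/\sqrt\epsilon\big)$$
rounds per halving. At the fixed point of Theorem 4, the same accuracy costs $O(\kappa/\epsilon)$.

## VII. Conclusion

We determined the order of the worst-case error floor of DSA under constant eigenvalue ratios. We also showed that its implicit deflation can create a spurious direction that displaces a true eigenvector. The loss is not forced by one time-scale communication, since a shift gives a uniformly accurate attracting fixed point.

Some questions remain. Theorem 4 is local, and we have not proved global convergence of the shifted iteration. The threshold of Theorem 3 is sharp for our instances, whereas for general instances we exclude ghosts only when $\alpha\kappa\le c_0$. Our lower bounds concern the iterates that DSA returns, without post-processing. We have not optimized the dependence on $W$, $K$ and $\rho$.

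## Appendix A. Statements and Proofs of Auxiliary Lemmas

**Lemma 1.** *Let $y^+=Wy+\alpha(R^{(t)}-yy^T)Sy$, with $\|R_i^{(t)}\|\le\mu=O(1)$ and $y=O(1)$ initially. For $\alpha$ below a constant, $y=O(1)$ at all times and $\limsup_t|y|^2=O(\mu)$.*

*Proof.* Put $m=\|\bar y\|$ and $v=|\tilde y|$. Since $\bar S=I$, as long as $\alpha m^2\le1$ we have
$$m^+\le m-\alpha m^3+O\big(\alpha\mu(m+v)+\alpha(m+v)^2v\big),$$
$$v^+\le\beta v+O\big(\alpha\mu(m+v)+\alpha m^3+\alpha v^3\big).$$
Let $N=m+\varepsilon v$ for a small constant $\varepsilon$. If $N\le N_1$ and $\alpha$ is small in terms of $N_1$, then
$$N^+\le N-\tfrac\alpha2m^3-\tfrac{1-\beta}2\varepsilon v+O(\alpha\mu N)\le N\big(1+\alpha[A\mu-N^2/8]\big),$$
with $A$ independent of $N_1$. Take $N_1$ to be the larger of the initial $N$ and $2\sqrt{8A\mu}$. Both claims follow. ∎

**Lemma 2.** *Let $\xi^+=W\xi+hA\xi$, where $A$ may depend on time. Suppose that at all times*
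$$\|A_i\|\le b,\qquad b\ge1,\qquad hb^2\le\eta,\qquad\|\bar A-J\|\le\eta.$$
*Here $J$ may depend on time and commutes with a fixed orthogonal projector $P\ne0,I$. For some time-dependent $m$ and a constant $\gamma>0$, suppose unit vectors satisfy $v^TJv\ge m+\gamma$ in the range of $P$ and $v^TJv\le m$ in its kernel.*

*If $\eta$ is small enough, then either $\xi\to0$, or eventually*
$$\bar\xi\ne0,\qquad|\tilde\xi|=O(hb)\|\bar\xi\|,\qquad\bar\xi^+=(I+hJ)\bar\xi+O(h\eta)\|\bar\xi\|,$$
*and one of the following holds from some time on:*

1. *$\|(I-P)\bar\xi\|=O(\eta)\|P\bar\xi\|$, in which case the trajectory is called captured;*
2. *$\|P\bar\xi\|=O(\eta)\|\bar\xi\|$.*

*A trajectory that starts at all nodes from the same nonzero vector in the range of $P$ is captured.*

*Proof.* If $|\tilde\xi|\ge\|\bar\xi\|$ forever, then $|\tilde\xi^+|\le(\beta+2hb)|\tilde\xi|$, so $\xi\to0$. Otherwise the ratio $\nu=|\tilde\xi|/\|\bar\xi\|$ drops below $1$. From then on $\nu^+\le(\beta\nu+2hb)/(1-2hb)$, so eventually $\nu=O(hb)$. Averaging the recursion gives the displayed update.

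Put $p=\|P\bar\xi\|$ and $q=\|(I-P)\bar\xi\|$. Since $h^2\|J\|^2=O(h\eta)$,
$$p^+\ge(1+hm+h\gamma)p-O(h\eta)(p+q),\qquad q^+\le(1+hm)q+O(h\eta)(p+q).$$
Also $hm=O(\eta)$. Whenever $q/p\le c/\eta$, for a small constant $c$, it follows that
$$q^+/p^+\le(1-h\gamma/4)\,q/p+O(h\eta).$$
If this ever occurs, alternative 1 follows. Otherwise alternative 2 holds. In the last assertion, both ratios start at zero, so the estimates apply from the start. ∎

**Lemma 3.** *Fix $k$ and a vector $e\neq0$. Let $\mathcal Z$ be a closed set of states, no two of which differ only by adding a common nonzero multiple of $e$ to column $k$ at all nodes. Then almost every trajectory of (1) avoids $\mathcal Z$.*

*Proof.* By Fubini's theorem, $\mathcal Z$ is null. The map (1) is polynomial with block triangular Jacobian. Choose $v_i$ with $v_i^TC_iv_i>0$. Set $x_{i,j}=sv_i$ and all earlier columns to zero. As $s\to\infty$, the $j$th diagonal block divided by $-\alpha s^2$ tends to the invertible matrix
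$$\operatorname{diag}_i\big((v_i^TC_iv_i)I+2v_iv_i^TC_i\big).$$
So the Jacobian determinant is a product of nonzero polynomials. The map is therefore a local diffeomorphism off a null set, and preimages of null sets are null. Take the union of all iterated preimages of $\mathcal Z$. ∎

**Lemma 4.** *Let $\delta I\preceq\Sigma\preceq I$ with $\delta>0$, and let $A_i=\Sigma A_i'\Sigma$. Suppose $A'=O(1)$ and $v^T\bar A'v\le-c\|v\|^2$ for all $v$. For $h$ below a constant, $\|W+hA\|\le1-c'h\delta^2$, where $c'>0$ is a constant.*

*Proof.* With $m=\|\Sigma\bar x\|\ge\delta\|\bar x\|$ and $v=|\tilde x|$, expansion gives
$$|Wx+hAx|^2\le|x|^2-(1-\beta^2)v^2-2chm^2+O(hmv+hv^2+h^2m^2).$$
For small $h$, this is at most $|x|^2-chm^2-\frac12(1-\beta^2)v^2$. ∎

## Appendix B. Statement and Proof of Lemma 5

**Lemma 5.** *At the fixed point (3), the following hold for $k\le K$.*

*(a) $\Lambda_k^\dagger u_k=O(\theta_k)$ and $\Lambda_k^\dagger\tilde u_k=O(\alpha)$.*

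*(b) For $l\le k$, we have $\tilde u_k(l)=O(\alpha^2)$ and $u_k(l)-\delta_{lk}=O(\lambda_l\theta_k+\theta_k^2)$. Moreover,*
$$\sum_{p=l}^k\lambda_p\bar u_p(l)\,\bar u_p^T\bar u_k-\lambda_l\bar u_k(l)=O(\alpha\lambda_l),\tag{13}$$
$$\lambda_k\big(\bar u_k(l)\bar u_k(k)-\delta_{lk}\big)=\langle\tilde R_kS\rangle_{lk}+O(\alpha\theta_k+\alpha\lambda_k).\tag{14}$$

*Proof.* The fixed-point equation is $Lu_k=\alpha R_kSu_k$, and (3) gives $R_k=\Lambda_k+O(\alpha)$.

(a) By induction, $\lambda_p\Lambda_k^\dagger u_p=O(\alpha)$ for $p<k$. Thus $\zeta=\Lambda_k^\dagger u_k$ satisfies
$$L\zeta=\alpha\big[\Lambda_k^\dagger\Lambda Su_k-\lambda_k(u_k^TSu_k)\zeta+O(\alpha)\big].$$
This gives $|\tilde\zeta|=O(\alpha+\alpha|\zeta|)$. Its average gives
$$\big(\lambda_k(1+O(\theta_k))I-\Lambda_k\big)\bar\zeta=O(\alpha+\lambda_k|\tilde\zeta|).$$
Since $\|\Lambda_k\|\le\rho\lambda_k$, we have $\|\bar\zeta\|=O(\theta_k+|\tilde\zeta|)$. The two estimates imply (a).

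(b) Row $l\le k$ of $R_k$ is $O(\alpha)$, so $\tilde u_k(l)=O(\alpha^2)$. Together with (a), this shows that, for all $p\le k$,
$$\tilde u_p(l)=O(\alpha\lambda_l),\qquad\lambda_pu_p(l)=\begin{cases}O(\alpha\lambda_l),&p<l,\\O(\lambda_l),&p\ge l.\end{cases}\tag{15}$$
Hence row $l$ of $\tilde R_k$ is $O(\alpha\lambda_l)$. Row $l$ of $\langle R_kSu_k\rangle=0$ gives
$$-e_l^T\bar R_k\bar u_k=e_l^T\langle\tilde R_kS\rangle\bar u_k+O(\alpha^2),\qquad\bar R_k=\Lambda-\sum_{p\le k}\lambda_p\bar u_p\bar u_p^T+O(\alpha^2).$$
Dropping the terms $p<l$ by (15) yields (13).

To obtain (14), replace the rightmost $\bar u_k$ on both sides of the first equation by $e_k$, at a cost of $O(\alpha\theta_k)$. Then use $\lambda_pu_p(k)=O(\alpha\lambda_k)$ for $p<k$. Finally, (14) and $\bar u_k(k)=1+O(\theta_k)$ give the bound on $u_k(l)-\delta_{lk}$. ∎

## Appendix C. Statement and Proof of Lemma 6

**Lemma 6.** *In the construction of Theorem 3, fix $\phi$ sufficiently small. For all small $\alpha$, there are $g=\Theta(\alpha\tau)$ and $D$ satisfying (10).*

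*Proof.* Define
$$N=\mathcal L\big(X^T(\Lambda'+\phi E)X\big),\qquad V=\bar X^{-1}\tilde X,\qquad Z=\bar X^{-1}B\bar X,\qquad G=\bar Z.$$
Then $V,Z=O(\alpha)$ and $N=\phi\mathcal L(E)+O(\alpha)$. The fixed-point equation $LX=\alpha(BX+XN)$ becomes
$$LV=\alpha(Z+ZV+N+VN).$$
It follows that $V=\alpha L^\dagger N+O(\alpha^2)$.

Since $N$ is strictly lower triangular, $\mathcal U(AN)=\mathcal U(\mathcal U(A)N)$ for every $A$. Taking upper triangular parts gives first $\mathcal U(V)=O(\alpha^2)$, and then $\mathcal U(V)=\alpha L^\dagger\mathcal U(Z)+O(\alpha^3)$. Now average the fixed-point equation and use the symmetry of $L^\dagger$:
$$\mathcal U(G)=-\mathcal U\langle ZV+VN\rangle=-2\alpha\,\mathcal U\langle Z\,L^\dagger N\rangle+O(\alpha^3).\tag{16}$$
In particular, $\mathcal U(G)=O(\alpha^2)$. Since $Ne_r=0$, also $Ge_r=O(\alpha^3)$.

Write $\bar X\bar X^T=I+\alpha\Xi$, with $\Xi$ symmetric and bounded. Since $V=\alpha\psi\mathcal L(E)+O(\alpha^2)$ and $E$ has zero diagonal,
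$$Z=-\alpha(\Xi+\psi E)(\Lambda'+\phi E)+O(\alpha^2),\qquad G=-\alpha(\Xi\Lambda'+\sigma E^2)+O(\alpha^2).$$
The bound $\mathcal U(G)=O(\alpha^2)$ forces $\Xi_{lp}=-\sigma(E^2)_{lp}/\lambda_p+O(\alpha)$ for $l\le p$. By symmetry of $\Xi$,
$$G_{pl}=\alpha\sigma(E^2)_{pl}(\lambda_l/\lambda_p-1)+O(\alpha^2)\qquad(p>l).\tag{17}$$
Next, $\mathcal L(E)e_n=e_r$, so (16) gives
$$G_{1n}=2\alpha^2\big(\langle\psi^2\rangle E\Lambda'+\sigma\Xi E+\langle\psi^2\phi\rangle E^2\big)_{1r}+O(\alpha^3).$$
The first term in parentheses contributes $\langle\psi^2\rangle\lambda_r\ge|\phi|^2\lambda_r/4$. The other two contribute $O(|\phi|^3+\alpha)$. For small fixed $\phi$, therefore, $G_{1n}$ is positive and of order $\alpha^2$.

If $\chi=1$, the entries $(E^2)_{p+1,p}$ with $p<n$ all equal $1$. If $\chi=-1$, they are $-3,5,1,\dots,1$. By (17), the entries $G_{p+1,p}$ have magnitude $\Theta(\alpha)$, and their product has sign $\chi$. Also $(E^2)_{rp}=(F\mathbf 1)_p=0$ for $n-1\le p\le n$, so those entries $G_{rp}$ are $O(\alpha^2)$. Define
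$$g=\Big(G_{1n}\prod_{p<n}|G_{p+1,p}|\Big)^{1/n}=\Theta(\alpha\tau).$$

If $n=1$, take $D=\begin{pmatrix}1&0\\G_{21}/G_{11}&1\end{pmatrix}$. It is bounded with bounded inverse, and $D^{-1}GD=\operatorname{diag}(g,0)+O(\alpha^3)$. This is (10).

If $n\ge2$, take $D=\operatorname{diag}(d_p)$ with $d_n=d_r=1$ and $d_p=gd_{p+1}/G_{p+1,p}$ for $p<n$. Then $|d_p|=\Theta(\tau^{n-p})$ for $p\le n$, which gives the bounds on $D$. The matrix $D^{-1}GD/g$ has entry $1$ at $(p+1,p)$ for $p<n$, and entry $\chi$ at $(1,n)$. Using $\alpha=\tau^n$, its remaining entries $(l,p)$ are bounded as follows.

| Position | Bound |
|---|---|
| $p+2\le l\le n$ | $O(\tau^{l-p-1})$ |
| $l\le p\le n$, $(l,p)\ne(1,n)$ | $O(\tau^{n-1-p+l})$ |
| $l=r$, $p\le n-2$ | $O(\tau^{n-p-1})$ |
| $l=r$, $p\in\{n-1,n\}$ | $O(\tau^{n-1})$ |
| $p=r$ | $O(\alpha)$ |

Each bound is $O(\tau)$, which proves (10). ∎

## Appendix D. Statement and Proof of Lemma 7

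**Lemma 7.** *For $\alpha$ below a constant, the shifted DSA has a fixed point with*
$$\|X-Q\|_\omega=O(\alpha),\quad\|\tilde X\|_s=O(\alpha),\quad\|\tilde U\|_s=O(1),\quad\|\bar U-Q^T\Lambda Q\|_s=O(\alpha).$$

*Proof.* The weights satisfy $s_ls_k\le\omega_{lk}$, $\omega_{lp}\omega_{pk}\le\omega_{lk}$ and $\omega_{lp}s_p\le s_l$. Together with $C_i=\Lambda^{1/2}S_i\Lambda^{1/2}$, these give
$$\|A\|_\omega\le\|A\|_s,\quad\|AB\|_\omega\le\|A\|_\omega\|B\|_\omega,\quad\|AB\|_s\le\|A\|_\omega\|B\|_s,\quad\|C_iA\|_s\le M\|A\|_\omega.\tag{18}$$
Both norms are invariant under transposition.

We must solve $LX=\alpha(CX-XU)$. Put $\Gamma=Q^T\Lambda Q$. Write $X_i=Q+Z+Y_i$ with $\bar Y=0$, and introduce an upper triangular unknown $V$ for $\bar U-\Gamma$. It suffices to solve
$$Y=\alpha L^\dagger\big(CX-X(\Gamma+V+\tilde U)\big),\tag{19}$$
$$\Lambda Z-Z\Gamma-QV=\mathcal A,\qquad\mathcal U\big(Q^T(\Lambda+I)Z+Z^T(\Lambda+I)Q\big)-V=\mathcal B,\tag{20}$$
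where $\tilde U$ is computed from $X$, and
$$\mathcal A=ZV+\langle Y\tilde U-CY\rangle,$$
$$\mathcal B=-\mathcal U\big(Z^T(\Lambda+I)Z+\langle\bar X^TCY+Y^TC\bar X+Y^T(C+I)Y\rangle\big).$$
Indeed, the second equation in (20) says $\bar U=\Gamma+V$. The first then says $\langle CX-XU\rangle=0$, and (19) is the disagreement part of the fixed-point equation.

For given $\mathcal A$ and $\mathcal B$, the linear system (20) is solved by
$$Z_{lk}=\frac{\mathcal A_{lk}}{\lambda_l-\lambda_k}\quad(l>k),$$
$$Z_{pk}+Z_{kp}=\frac{\mathcal B_{pk}-\mathcal A_{pk}}{1+\lambda_k},\qquad V_{pk}=(\lambda_p-\lambda_k)Z_{pk}-\mathcal A_{pk}\quad(p\le k).$$
Since $\max\{\lambda_l,\lambda_k\}\,\omega_{lk}=s_ls_k$, the ratio condition gives
$$\|Z\|_\omega+\|V\|_s=O(\|\mathcal A\|_s+\|\mathcal B\|_\omega).$$

Consider the compact convex set given by $\max_i\|Y_i\|_s\le A_0\alpha$ and $\|Z\|_\omega,\|V\|_s\le A_1\alpha$, where $A_0\alpha,A_1\alpha\le1$. On it, (18) gives $\|\tilde U\|_s=O(1)$. The right side of (19) has $s$-norm $O(\alpha)$, and
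$$\|\mathcal A\|_s+\|\mathcal B\|_\omega=O(A_0\alpha+A_1^2\alpha^2).$$
The implied constants do not depend on $A_0$ or $A_1$. Choose $A_0$ large, then $A_1$ large, then $\alpha$ small. Evaluating the right sides of (19) and (20) and solving for $(Y,Z,V)$ then maps this set continuously into itself. Brouwer's theorem gives the required fixed point. ∎
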